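# Minimax-Optimal Doubly-Robust Estimation from Position-Biased Clicks and the Price of Double Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether an item is clicked depends on where it is displayed. The doubly-robust (DR) estimator of Oosterhuis corrects for this position-bias. It is unbiased if every item has either a correct, unclipped propensity or a correct regression estimate. Its error analysis, however, only compares it with inverse-propensity-scoring.

We introduce an estimator that is unbiased under the same conditions and that competes with all estimators, including biased ones. Let $\tau$ be the clipping threshold. For every known logging policy, ranking length and sample size $n$, its worst-case mean squared error on $n+\lceil\tau^{-2}\rceil$ rankings is at most 14 times the best possible on $n$ rankings. The existing DR estimator can lose a factor proportional to the ranking length. Our estimator also attains the Cramér–Rao bound asymptotically, even if propensities and regression are both wrong. Finally, we show that the additional rankings cannot simply be dropped. At equal sample sizes, double robustness can cost an unbounded factor, and for constant $\tau$ we locate the sample size at which this stops, up to a doubly logarithmic factor.

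## 1 Introduction

Unbiased learning-to-rank (LTR) estimates the quality of ranking policies from logged clicks. The classical approach is inverse-propensity-scoring (IPS) [2, 3, 4], which can have very high variance. Oosterhuis [1] combined IPS with a regression model to obtain a DR estimator for position-bias. The main theorem of that work shows that this estimator is unbiased when, for each item, either the propensity or the regression estimate is correct. A companion result compares its variance with that of IPS.

Two questions remain. How small can the error of an estimator with this unbiasedness guarantee be? And how much accuracy is lost by demanding the guarantee? Both are harder for rankings than for bandits. A ranking displays many items together, so their errors can be strongly correlated. The unbiasedness guarantee, on the other hand, may only use the marginal propensity of each item, and must hold whatever these correlations are.

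Our main contribution is the *minimax doubly-robust* (MDR) estimator. It keeps the unbiasedness conditions of [1]. Given a number of additional rankings that does not depend on the sample size, the ranking length or the number of items, it is within a factor $5\mathrm e<14$ of the minimax error. We also prove lower bounds for all doubly-robust estimators, which show when robustness does have a price. Lastly, we show that no estimator that treats items separately, as IPS and DR do, can have the guarantee of MDR.

### 1.1 Structure of the Paper

Section 2 reviews related work, Section 3 defines the problem, and Section 4 describes the existing DR estimator. Section 5 introduces MDR and states our theorems. Section 6 concludes, and the appendices contain the proofs.

## 2 Related Work

Wang et al. [2] and Joachims et al. [3] introduced IPS for position-bias, and Vardasbi et al. [4] extended it to trust-bias. Gupta et al. [5] added safety guarantees to learning with the DR estimator of [1]. Tanaka et al. [6] and Iguchi and Kishimoto [7] proposed DR estimators for deterministic logging and for diverse user behavior. Jeunen and Gupta [8] showed that additive control variates improve on self-normalization at each position. The variance comparisons in this line of work are with particular baseline estimators.

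Minimax guarantees are known for bandits, which have a single position. Following Li et al. [9], Ma et al. [10] proved that a Switch estimator is minimax up to a universal constant at every sample size when the logging policy is known. This is the closest result to ours. Their estimator is biased in general, and it does not have to deal with items that are displayed together. In survey sampling, Aronow and Lopatto [11] give a lower bound for unbiased estimators that is attained under pairwise independent inclusion.

Several of our tools come from elsewhere. The near-optimality of linear estimators of linear functionals is classical [12]. Pathak et al. [13] describe minimax risks under random designs and elliptical constraints by maximizing over prior covariances, and our Eq. (6) has the same form. Chen et al. [14] use a semidefinite relaxation over correlation matrices to choose weights for randomly collected bounded data, and Brown-Cohen [15] computes such weights by online gradient descent [16]. We also use the van Trees argument [17] and sample splitting [18]. To our knowledge, no earlier work obtains finite-sample minimax optimality together with per-item double robustness, or bounds the cost of the latter.

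## 3 Problem Definition

### 3.1 User Behavior Assumptions

Let $D$ be a set of $m$ items with relevances $R_d\in[0,1]$. A ranking $y$ displays $K\le m$ distinct items, and $k(d)$ is the position of $d$. As in [1], the click probability is
$$P(c(d)=1\mid y)=\alpha_{k(d)}R_d+\beta_{k(d)},\tag{1}$$
where $\alpha_k,\beta_k\ge0$ and $\alpha_k+\beta_k\le1$. For an undisplayed item, $\alpha_{k(d)}=\beta_{k(d)}=0$. The parameters $\alpha,\beta$ are known, as the unbiasedness theorem of [1] also requires. Clicks are independent given the ranking. We write
$$\sigma_k^2(r)=(\alpha_kr+\beta_k)(1-\alpha_kr-\beta_k).$$

### 3.2 Logged Click Data

The log contains $N$ independent rankings from a logging policy $\pi_0$, with positions $k_i(d)$ and clicks $c_i(d)$. The policy $\pi_0$ can be any distribution over rankings. The following inputs are fixed independently of the log:

- an estimated logging policy $\hat\pi_0$ and a clipping threshold $\tau\in(0,1]$;
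- a box $B=\prod_d[z_d-s_d,z_d+s_d]\subseteq[0,1]^D$ of plausible relevances, with all $s_d>0$;
- regression estimates $\hat R\in B$.

Let $w=2\min_ds_d$. The choice $B=[0,1]^D$, for which $w=1$, assumes nothing about the relevances. A smaller box expresses confidence in the regression model. The true and estimated propensities are
$$\rho_d=\sum_k\pi_0(k\mid d)\alpha_k,\qquad\hat\rho_d=\max\Big(\sum_k\hat\pi_0(k\mid d)\alpha_k,\ \tau\Big).$$

### 3.3 Definition of the Estimation Goal

We estimate $\mathcal R=\sum_d\omega_dR_d$ for a known vector $\omega\ne0$. The metric of [1] for a policy $\pi$ has $\omega_d=\sum_k\pi(k\mid d)(\alpha_k+\beta_k)$. Our guarantees hold for any real $\omega$, so they also cover DCG and differences between policies.

The mean squared error of an estimator $T$ is $\mathrm{MSE}(T)=\mathbb E[(T-\mathcal R)^2]$. Our benchmark is the minimax error
$$\mathcal M_n=\inf_T\ \sup_{R\in B}\ \mathrm{MSE}(T).$$
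The infimum is over all estimators that know $\pi_0$ and observe $n$ rankings with their clicks. They may be biased or nonlinear.

## 4 Background: Existing Doubly-Robust Estimation for Position-Bias

The DR estimator of [1] is $\sum_d\omega_d\hat\mu_d$, where
$$\hat\mu_d=\hat R_d+\frac1{N\hat\rho_d}\sum_{i=1}^N\big(c_i(d)-\alpha_{k_i(d)}\hat R_d-\beta_{k_i(d)}\big).\tag{2}$$
Setting $\hat R=0$ gives IPS. The bias of DR is $\sum_d\omega_d(\rho_d/\hat\rho_d-1)(R_d-\hat R_d)$. It vanishes if
$$\forall d\in D:\quad\underbrace{\big(\hat\pi_0(\cdot\mid d)=\pi_0(\cdot\mid d)\ \land\ \rho_d\ge\tau\big)}_{\text{correct marginal, no clipping}}\ \lor\ \underbrace{\hat R_d=R_d}_{\text{correct regression}}.\tag{3}$$
We call an estimator **doubly robust** if it is unbiased for all $\pi_0$ and $R\in B$ that satisfy (3).

Appendix C of [1] also states that DR has no more variance than IPS when $0\le\hat R_d\le2R_d$ for all $d$. That calculation omits the covariances between items. Its conclusion holds for each item's term, but not for the sum. For example, take $K=1$, $\alpha_1=1$, $\beta_1=0$, two items, uniform $\pi=\pi_0=\hat\pi_0$ and $\tau\le1/2$. If $R=(1,1)$ and $\hat R=(1,0)$, then IPS always equals $1$, while DR has variance $1/(4N)$. Our estimator is designed around these covariances.

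## 5 Method: Minimax Doubly-Robust Estimation

### 5.1 Two Relevance Estimates per Item

We split the log into a *pilot* of $n_0\ge1$ rankings and a *main log* of $n=N-n_0\ge1$ rankings. Let $Y$ denote the rankings of the main log, without their clicks.

The first estimate is $\hat\mu_d$ from Eq. (2), computed **on the pilot only**, with $n_0$ in place of $N$.

The second is a weighted least-squares estimate on the main log. For $\alpha_k>0$, let
$$v_{dk}=\max_{|r-z_d|\le s_d}\sigma_k^2(r)>0.$$
If the pilot displays $d$ at position $k$ a total of $n_{dk}\ge1$ times, with click frequency $\bar p_{dk}$, let
$$\tilde v_{dk}=\min\big(v_{dk},\ \bar p_{dk}(1-\bar p_{dk})+\epsilon_{dk}\big),\qquad\epsilon_{dk}=\tfrac12\sqrt{K/n_{dk}}.$$
Otherwise let $\tilde v_{dk}=v_{dk}$. Define
$$\bar R_d=\frac{\sum_i\alpha_k(c_i(d)-\beta_k)/\tilde v_{dk}}{\sum_i\alpha_k^2/\tilde v_{dk}},\qquad J_d=\sum_i\frac{\alpha_k^2}{2v_{dk}}.\tag{4}$$
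Here $k=k_i(d)$, and the sums run over the rankings of the main log with $\alpha_k>0$. If there are none, we set $\bar R_d=J_d=0$. The matrix $J=\mathrm{diag}(J_d)$ depends only on $Y$ and measures how informative the main log is about each item.

### 5.2 The Minimax Doubly-Robust Estimator

Let $S=\mathrm{diag}(s_d)$ and
$$\mathcal S=\{S(4C+I)S:\ C\succeq0,\ C_{dd}=1\text{ for all }d\}.$$
The matrices in $\mathcal S$ serve as upper bounds on the second moments of the pilot errors. The correlation matrix $C$ accounts for regression errors and shared displays, and $I$ accounts for click noise. For $\Sigma\in\mathcal S$, define
$$h=(\Sigma^{-1}+J)^{-1}\omega,\qquad b=Jh,\qquad u=\omega-b=\Sigma^{-1}h,\qquad f(\Sigma,Y)=\omega^\top h.\tag{5}$$
We choose $\Sigma$ to attain
$$\Phi_n=\max_{\Sigma\in\mathcal S}\ \mathbb E_{Y\sim\hat\pi_0^n}\big[f(\Sigma,Y)\big].\tag{6}$$
This choice uses no logged data. The MDR estimator is
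$$\widehat{\mathcal R}_{\rm MDR}=\sum_{d\in D}\Big(\underbrace{b_d\bar R_d}_{\text{main log}}+\underbrace{u_d\hat\mu_d}_{\text{DR for the remaining weight}}\Big).\tag{7}$$
The weight $b_d$ depends on how *all* items were displayed, so observed items can compensate for unobserved ones. Since $b_d+u_d=\omega_d$ for every $Y$, this coupling does not affect the unbiasedness conditions.

Appendix G shows how to choose $\Sigma$ in polynomial time, using only samples from $\hat\pi_0$. This preserves exact unbiasedness and multiplies our finite-sample error bounds by at most $1+\varepsilon$.

### 5.3 Theoretical Properties of the Estimator

**Theorem 1.** *The MDR estimator has the following properties.*

**(a) Double robustness.** *For every $\pi_0$ and $R\in[0,1]^D$,*
$$\mathbb E\big[\widehat{\mathcal R}_{\rm MDR}\big]-\mathcal R=\sum_d\mathbb E[u_d]\Big(\frac{\rho_d}{\hat\rho_d}-1\Big)(R_d-\hat R_d).$$
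*In particular, MDR is unbiased under condition (3).*

**(b) Finite-sample optimality.** *If $\hat\pi_0=\pi_0$, then*
$$\sup_{R\in B}\mathrm{MSE}\big(\widehat{\mathcal R}_{\rm MDR}\big)\le\gamma\,\Phi_n\le5\mathrm e\,\gamma\,\mathcal M_n,\qquad\gamma=\max\Big(1,\frac1{n_0\tau^2w^2}\Big).$$

**(c) Efficiency under misspecification.** *Fix any $\hat\pi_0$ and $\hat R$, any $\pi_0$ with all $\rho_d>0$, and any $R\in B\cap(0,1)^D$. Let $N\to\infty$ with $n_0\to\infty$, $n_0/N\to0$ and $N\tau^2\to\infty$. Then the bias is $O(1/(N\tau))$, and*
$$N\cdot\mathrm{MSE}\big(\widehat{\mathcal R}_{\rm MDR}\big)\to\sum_d\frac{\omega_d^2}{\mathcal I_d},\qquad\mathcal I_d=\sum_{k:\alpha_k>0}\frac{\pi_0(k\mid d)\,\alpha_k^2}{\sigma_k^2(R_d)}.$$

The bias in (a) is that of DR, with $\omega_d$ replaced by the expected weight left for the pilot.

Part (b) needs no lower bound on the propensities, and some items may never be displayed. With $B=[0,1]^D$ and the threshold $\tau=10/\sqrt N$ from the top-5 experiments of [1], a pilot of $\lceil N/100\rceil$ rankings gives $\gamma=1$. MDR is then within a factor 14 of the best estimator for the other 99% of the log.

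The Fisher information of one ranking is $\mathrm{diag}(\mathcal I_d)$, so the limit in (c) is the Cramér–Rao bound. With correct unclipped propensities, IPS and DR are unbiased for all $R$ and hence obey this bound. MDR is therefore asymptotically at least as accurate as both at each such $R$, with no accuracy requirement on $\hat R$.

### 5.4 The Price of Double Robustness

Theorem 1(b) gives MDR $n_0$ more rankings than its competitors. This allowance can be removed once the log exceeds a logarithmic size.

**Theorem 2.** *If $N\tau^2w^2\ge32\ln(30m)$, there is a doubly-robust estimator on $N$ rankings whose worst-case MSE over $B$ is at most $145\,\mathcal M_N$ when $\hat\pi_0=\pi_0$.*

The next result shows that neither $\gamma$ nor the additional rankings can be removed from Theorem 1(b) in general.

**Theorem 3.** *There are instances with $\hat\pi_0=\pi_0$ in which every doubly-robust estimator $T$ on $N$ rankings satisfies the following bounds.*

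**(a)** *For any $N$, $\tau$ and $w$, there is an instance with*
$$\sup_{R\in B}\mathrm{MSE}(T)\ge\frac{\mathcal M_n}{N\tau^2w^2}\quad\text{for all }n.$$

**(b)** *For any $N$ and $K\ge(12N)^N$, there is an instance with $m=2K$, $\tau=1/2$, $w=1$ and*
$$\sup_{R\in B}\mathrm{MSE}(T)\ge\frac{K^{1/N}}{216N}\,\mathcal M_N.$$

By (a), the factor $\gamma$ obtained with $n_0=\lfloor N/2\rfloor$ has the optimal order. By (b), a bounded price at equal sample sizes requires $N\ge(1-o(1))\ln m/\ln\ln m$, even for constant $\tau$ and $w$. Theorem 2 shows that order $\ln m$ suffices. In the instance of (b), the price is unbounded in $K$, yet four additional rankings bring it below 14.

### 5.5 Comparison with Item-Wise Estimators

We call an estimator *item-wise* if it is a sum $\sum_dT_d$, where $T_d$ depends on the log only through $(k_i(d),c_i(d))_{i\le N}$. This class contains IPS and DR for every fixed $\tau$ and $\hat R$. It also contains per-item self-normalized, plug-in and Switch estimators.

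**Theorem 4.** *For every $N$ and every $K$ divisible by 3, there is an instance with $B=[0,1]^D$ and $\pi=\pi_0=\hat\pi_0$ such that:*

- *every item-wise estimator on $N$ rankings has worst-case MSE at least $K^2/(320N)$;*
- *$\mathcal M_n\le9K/(32n)$ for all $n\ge1$.*

On this instance, MDR with $\gamma=1$ and $n\ge N/2$ has MSE at most $8K/N$. It thus improves on every item-wise estimator by a factor of order $K$.

## 6 Conclusion

We have strengthened the DR theorem of [1]. Under the same unbiasedness conditions, MDR is minimax up to an absolute constant after a pilot of $\lceil(\tau w)^{-2}\rceil$ rankings. With a growing pilot it is also asymptotically efficient. Our lower bounds show that some allowance in sample size is unavoidable.

The finite-sample guarantee concerns worst-case error and uses the full logging policy, whereas unbiasedness needs only its marginals. The matrix $\Sigma$ is tuned to the evaluated policy. We have not optimized the constants or the running time, and we report no experiments. Future work could seek guarantees that are uniform over a policy class, and close the $\ln\ln m$ gap between Theorems 2 and 3(b).

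# Appendices

## A Properties of the Weights

**Lemma A.1.** *For all $\Sigma\in\mathcal S$ and $Y$, we have $f=u^\top\Sigma u+h^\top Jh$ and*
$$\sum_d\frac{\omega_d^2s_d^2}{1+s_d^2J_d}\le f\le\sum_d\frac{\omega_d^2s_d^2}{1/(5m)+s_d^2J_d}.\tag{8}$$
*Each ranking contributes at most $1/2$ to $s_d^2J_d$.*

*Proof.* The identity follows from $f=h^\top(\Sigma^{-1}+J)h$ and $u=\Sigma^{-1}h$. A correlation matrix satisfies $0\preceq C\preceq mI$. Hence $S^2\preceq\Sigma\preceq5mS^2$, and (8) follows because inversion reverses the semidefinite order. Since $s_d\le z_d\le1-s_d$, both $\alpha_kz_d+\beta_k$ and its complement are at least $\alpha_ks_d$. Thus $v_{dk}\ge\alpha_k^2s_d^2$, which gives the last claim. ∎

**Lemma A.2.** *Let $\gamma\ge1$ and $\Xi=\Xi_1+\Xi_2$, where $\Xi_1\succeq0$, $(\Xi_1)_{dd}\le4\gamma s_d^2$ and $\Xi_2\preceq\gamma S^2$. If $\Sigma$ attains (6) and $Y\sim\hat\pi_0^n$, then*
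$$\mathbb E[u^\top\Xi u+h^\top Jh]\le\gamma\Phi_n.$$

*Proof.* The set $\mathcal S$ is compact and convex, and its elements are positive definite. The derivative of $f$ with respect to $\Sigma$ in a symmetric direction $H$ is $h^\top\Sigma^{-1}H\Sigma^{-1}h=u^\top Hu$. At a maximizer, therefore, $\mathbb E[u^\top(\Sigma'-\Sigma)u]\le0$ for all $\Sigma'\in\mathcal S$. Lemma A.1 gives
$$\mathbb E[u^\top\Sigma'u+h^\top Jh]\le\Phi_n\qquad\text{for all }\Sigma'\in\mathcal S.\tag{9}$$
Raising the diagonal entries of $S^{-1}\Xi_1S^{-1}/(4\gamma)$ to one produces a correlation matrix. Hence $\Xi\preceq\gamma\Sigma'$ for some $\Sigma'\in\mathcal S$, and (9) proves the claim. ∎

## B Lower Bound on the Minimax Error

**Lemma B.1.** *Let $g\ge0$ be concave on $[-1,1]$ with maximum $v>0$, and let $\theta\sim\mathcal N(0,1)$. Then $\mathbb E[\cos^2\theta/g(\sin\theta)]\le2/v$.*

*Proof.* Since $\sin\theta$ is symmetrically distributed, it suffices to show
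$$\frac1{g(x)}+\frac1{g(-x)}\le\frac4{v(1-x^2)}\qquad\text{for }0\le x<1.$$
By reflection, we may assume that the maximum is attained at some $x_0\ge0$.

If $x_0>x$, concavity gives $g(\pm x)\ge v(1\pm x)/2$, and the inequality follows.

If $x_0\le x$, concavity gives $g(\pm x)\ge v(1-x)/(1\mp x_0)$. The sum is then at most $2/(v(1-x))\le4/(v(1-x^2))$. ∎

**Theorem B.2.** *If $\hat\pi_0=\pi_0$, then $\mathcal M_n\ge\Phi_n/(5\mathrm e)$.*

*Proof.* Fix $\Sigma=S(4C+I)S\in\mathcal S$. Then $A=(4C+I)/5$ is positive definite with unit diagonal. Draw $\theta\sim\mathcal N(0,A)$ independently of $Y$, and set
$$R_d=z_d+s_d\sin\theta_d.$$
This prior is supported on $B$.

Fix an estimator $T$, and condition on $Y$ and on any internal randomness of $T$. Let $Q(c,\theta)$ be the joint density of the clicks and $\theta$. Write $\partial$ for the derivative in $\theta$ along $t=S^{-1}h$. The likelihood, the target $\mathcal R$ and their derivatives are bounded, and the prior density is Gaussian. Integration by parts therefore gives
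$$\sum_c\int(T-\mathcal R)\,\partial Q\,d\theta=\mathbb E[\partial\mathcal R\mid Y]=\sum_d\omega_dh_d\,\mathbb E[\cos\theta_d]=\mathrm e^{-1/2}f.$$

For almost every $\theta$, all click probabilities with $\alpha_k>0$ lie in $(0,1)$. The other factors of the likelihood do not depend on $\theta$. Thus $\partial Q=0$ almost everywhere on $\{Q=0\}$, and Cauchy–Schwarz yields
$$\mathrm e^{-1}f^2\le\mathbb E[(T-\mathcal R)^2\mid Y]\cdot\mathbb E[(\partial\ln Q)^2\mid Y].$$

Given $\theta$, the scores of the individual clicks are independent and centered. With sums as in (4), Lemma B.1 gives
$$\begin{aligned}\mathbb E[(\partial\ln Q)^2\mid Y]&=t^\top A^{-1}t+\sum_dh_d^2\sum_i\alpha_k^2\,\mathbb E_\theta\Big[\frac{\cos^2\theta_d}{\sigma_k^2(R_d)}\Big]\\&\le5h^\top\Sigma^{-1}h+4h^\top Jh\ \le\ 5f.\end{aligned}$$
Hence $\mathbb E[(T-\mathcal R)^2\mid Y]\ge f/(5\mathrm e)$. The worst-case MSE is at least its average under the prior. Averaging over $Y$ and maximizing over $\Sigma$ completes the proof. ∎

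## C Bias and Error of the MDR Estimator

Let $\xi=\hat\mu-R$ and $\Xi=\mathbb E[\xi\xi^\top]$. Since $b+u=\omega$,
$$\widehat{\mathcal R}_{\rm MDR}-\mathcal R=\sum_db_d(\bar R_d-R_d)+u^\top\xi.\tag{10}$$
If $J_d=0$, then $b_d=0$. Given the pilot and $Y$, the remaining $\bar R_d$ are independent with means $R_d$. Let $W_d$ denote the conditional variance of $\bar R_d$. The pilot is independent of $Y$, so
$$\mathrm{MSE}\big(\widehat{\mathcal R}_{\rm MDR}\big)=\mathbb E[u^\top\Xi u]+\sum_d\mathbb E[b_d^2W_d].\tag{11}$$

**Lemma C.1.** *If $R\in B$, there are functions $X_d$ of the pilot with $\mathbb E[X_d^2]\le2$ and $b_d^2W_d\le\frac12X_dh_d^2J_d$.*

*Proof.* Let $p_{dk}=\alpha_kR_d+\beta_k$. Define $X_d$ as the maximum of $1$ and the ratios $|\bar p_{dk}-p_{dk}|/\epsilon_{dk}$ over positions with $n_{dk}\ge1$ and $\alpha_k>0$. Given the pilot rankings, each squared ratio has mean at most $1/(4n_{dk}\epsilon_{dk}^2)=1/K$. Thus $\mathbb E[X_d^2]\le2$.

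The map $p\mapsto p(1-p)$ is 1-Lipschitz on $[0,1]$, and $\sigma_k^2(R_d)\le v_{dk}$. Together these give $\sigma_k^2(R_d)\le X_d\tilde v_{dk}$. For $J_d>0$, using $\tilde v_{dk}\le v_{dk}$, we obtain
$$W_d=\frac{\sum_i\alpha_k^2\sigma_k^2(R_d)/\tilde v_{dk}^2}{(\sum_i\alpha_k^2/\tilde v_{dk})^2}\le\frac{X_d}{\sum_i\alpha_k^2/\tilde v_{dk}}\le\frac{X_d}{2J_d}.$$
Multiplying by $b_d^2=h_d^2J_d^2$ proves the claim. ∎

**Lemma C.2.** *If $\hat\pi_0=\pi_0$ and $R\in B$, then $\Xi$ satisfies the hypothesis of Lemma A.2 with the $\gamma$ of Theorem 1(b).*

*Proof.* Let $\bar\alpha_d$ be the pilot average of $\alpha_{k_i(d)}$. Then $\xi=\zeta+\nu$, where
$$\zeta_d=\Big(\frac{\bar\alpha_d}{\hat\rho_d}-1\Big)(R_d-\hat R_d),\qquad\nu_d=\frac1{n_0\hat\rho_d}\sum_{i\in\text{pilot}}\big(c_i(d)-\alpha_{k_i(d)}R_d-\beta_{k_i(d)}\big).\tag{12}$$
Given the pilot rankings, $\zeta$ is fixed and the $\nu_d$ are independent and centered. Hence $\Xi=\mathbb E[\zeta\zeta^\top]+\mathrm{diag}(\mathbb E[\nu_d^2])$. For the second term,
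$$\mathbb E[\nu_d^2]\le\frac1{4n_0\tau^2}\le\frac{\gamma w^2}4\le\gamma s_d^2.$$
For the first, put $x=\rho_d/\hat\rho_d\in[0,1]$. We have $\mathbb V[\alpha_{k(d)}]\le\rho_d$, $1/(n_0\tau)\le\gamma$ and $|R_d-\hat R_d|\le2s_d$. Therefore
$$\mathbb E[\zeta_d^2]\le4s_d^2\big((1-x)^2+\gamma x\big)\le4\gamma s_d^2.\qquad∎$$

*Proof of Theorem 1(a).* By (10) and independence, the bias is $\mathbb E[u]^\top\mathbb E[\xi]$. The identity (12) holds for every $\pi_0$ and $R$, and $\mathbb E[\bar\alpha_d]=\rho_d$. ∎

*Proof of Theorem 1(b).* Each $X_d$ is independent of $Y$ and has mean at most $\sqrt2$. By (11) and Lemma C.1, the MSE is at most $\mathbb E[u^\top\Xi u+h^\top Jh]$. Lemmas C.2 and A.2 bound this by $\gamma\Phi_n$. Theorem B.2 gives the second inequality. ∎

*Proof of Theorem 1(c).* Let $H_d=1/(5ms_d^2)+J_d$. Each $J_d$ is a sum of $n$ independent, identically distributed, bounded variables with positive mean. By Hoeffding's inequality, $P(J_d\le\mathbb E[J_d]/2)$ is exponentially small in $n$. Hence $\mathbb E[H_d^{-2}]=O(n^{-2})$.

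For every $\Sigma\in\mathcal S$, we have $\Sigma^{-1}+J\succeq\mathrm{diag}(H_d)$ and $\|\Sigma^{-1}\|\le4/w^2$. Thus
$$\|u\|\le\frac{4\|\omega\|}{w^2\min_dH_d},\qquad f\le\sum_d\frac{\omega_d^2}{H_d}.$$
It follows that $\mathbb E\|u\|^2$ and $\mathbb E[f^2]$ are $O(n^{-2})$. Since $|\xi_d|\le2/\tau$, the bias is $O(1/(n\tau))$, and the first term of (11) is $O((n\tau)^{-2})=o(1/N)$.

For the second term, consider a position with $\alpha_k\pi_0(k\mid d)>0$. As $n_0\to\infty$, we have $\tilde v_{dk}\to\sigma_k^2(R_d)>0$ in probability. The law of large numbers then gives $nW_d\to1/\mathcal I_d$ in probability. Also $b_d=\omega_d-u_d\to\omega_d$ in probability.

By Lemmas A.1 and C.1, $nb_d^2W_d\le X_d\cdot nf$. The two factors are independent and bounded in $L^2$, so $nb_d^2W_d$ is uniformly integrable. Hence $n\,\mathbb E[b_d^2W_d]\to\omega_d^2/\mathcal I_d$. Finally, $N/n\to1$. ∎

## D Optimality at Equal Sample Sizes

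*Proof of Theorem 2.* Let $U=\{d:\sum_k\hat\pi_0(k\mid d)\alpha_k\ge\tau\}$. We use $T_1+T_2$, defined as follows.

- $T_1$ is MDR for the weights $\omega_d\mathbf 1[d\in U]$, with $n=\lceil N/2\rceil$. The hypothesis on $N$ ensures $\gamma=1$.
- $T_2=\sum_{d\notin U}(b_d\bar R_d+u_d\hat R_d)$. Here (4)–(6) are applied to all $N$ rankings, with the full vector $\omega$ and with $\tilde v=v$.

Under (3), $T_1$ is unbiased for $\sum_{d\in U}\omega_dR_d$. Moreover, (3) forces $\hat R_d=R_d$ for $d\notin U$, so $T_2$ is unbiased for the rest of $\mathcal R$. Thus $T_1+T_2$ is doubly robust.

Now let $\hat\pi_0=\pi_0$ and $R\in B$. Put $\xi'_d=(\hat R_d-R_d)\mathbf 1[d\notin U]$. As in (11), the MSE of $T_2$ for its part of $\mathcal R$ is at most $\mathbb E[(u^\top\xi')^2+h^\top Jh]$. By Lemma A.2, this is at most $\Phi_N$.

For $T_1$, fix $d\in U$. By Lemma A.1, $Z_d=2s_d^2J_d$ is a sum of $n$ independent variables in $[0,1]$. Since $v_{dk}\le1/4$ and $\mathbb E[\alpha_{k(d)}^2]\ge\tau^2$, its mean satisfies
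$$\lambda_d\ge n\tau^2w^2\ge16\ln(30m)>50.$$
The Chernoff bound $P(Z_d\le\lambda_d/2)\le\mathrm e^{-\lambda_d/8}$ gives
$$\mathbb E\Big[\frac1{1/(5m)+Z_d/2}\Big]\le\frac4{\lambda_d}+5m\,\mathrm e^{-\lambda_d/8}\le\frac4{\lambda_d}+\frac{\mathrm e^{-\lambda_d/16}}6\le\frac5{\lambda_d}.$$
By Theorem 1(b) and (8), the MSE of $T_1$ is at most $5\sum_{d\in U}\omega_d^2s_d^2/\lambda_d$.

On the other hand, (8), Jensen's inequality and $N\le2n$ give
$$\Phi_N\ge\sum_{d\in U}\frac{\omega_d^2s_d^2}{1+\lambda_d}.$$
The MSE of $T_1$ is therefore at most $5.1\,\Phi_N$. By the triangle inequality in $L^2$ and Theorem B.2,
$$\mathrm{MSE}(T_1+T_2)\le(1+\sqrt{5.1})^2\cdot5\mathrm e\,\mathcal M_N\le145\,\mathcal M_N.\qquad∎$$

## E Lower Bounds for Doubly-Robust Estimators

Here and in Appendix F we use the following fact.

**Lemma E.1.** *Let $\alpha_k=1$ and $\beta_k=0$ at all displayed positions. If $L\ge1$ distinct items are drawn uniformly from a pool and displayed, their average click is unbiased for the mean relevance of the pool and has variance at most $1/(4L)$.*

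*Proof.* Each click is Bernoulli with the pool mean. The covariance of two clicks equals that of two relevances sampled without replacement, which is non-positive. ∎

*Proof of Theorem 3(a).* Take $m=K=1$, $\alpha_1=\tau$, $\beta_1=(1-\tau)/2$ and $B=[(1-w)/2,(1+w)/2]$. Condition (3) always holds, so $T$ is unbiased on $B$. At $R=1/2$, one click has Fisher information $4\tau^2$. The Cramér–Rao bound gives $\mathbb V[T]\ge\omega^2/(4N\tau^2)$. The constant estimator $\omega/2$ shows that $\mathcal M_n\le\omega^2w^2/4$. ∎

*Proof of Theorem 3(b).* Let $\alpha_k=1$, $\beta_k=0$ and $B=[0,1]^D$. For each position $k$ there is a *target* item $d_k$ and a *filler* item $d_k'$. The evaluated policy displays the targets, so $\mathcal R=\sum_kR_{d_k}$.

For $t\in[0,1/3]$, the policy $P_t$ first draws a rate $x\in\{0,\frac14,\frac34\}$ with respective probabilities
$$p_t=\Big(t,\ \frac{1-3t}2,\ \frac{1+t}2\Big).$$
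Then each position $k$ independently displays $d_k$ with probability $x$, and $d_k'$ otherwise. The mean rate is $1/2$ for every $t$. Hence all $P_t$ have the same marginals, with $\rho_d=1/2=\tau$. We set $\pi_0=\hat\pi_0=P_\delta$, where $\delta=K^{-1/N}\le1/(12N)$.

*Upper bound on $\mathcal M_N$.* Take the first ranking that displays a target, and output $K$ times the average click on its targets. If there is no such ranking, output $K/2$.

Let $L$ be the number of targets in one ranking. For $x\ge1/4$,
$$\mathbb E\Big[\frac{\mathbf 1[L\ge1]}L\,\Big|\,x\Big]\le\mathbb E\Big[\frac2{L+1}\,\Big|\,x\Big]\le\frac2{(K+1)x}\le\frac8K.$$
Since $P(L\ge1)\ge1/2$, we get $\mathbb E[1/L\mid L\ge1]\le16/K$. The probability that no target is ever displayed is at most $\delta^N+N(3/4)^K\le2/K$, because $N\le K/12$ and $K^2(3/4)^K\le12$. Lemma E.1 now gives
$$\mathcal M_N\le\frac{K^2}4\cdot\frac{16}K+\frac{K^2}4\cdot\frac2K=\frac{9K}2.$$

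*Lower bound for $T$.* Let $\mathbb E_1$ and $\mathbb E_0$ refer to all targets having relevance 1 and 0, respectively. Fillers have relevance 0 in both cases. For a vector $\mathbf x$ of $N$ rates, put
$$g(\mathbf x)=\frac{\mathbb E_1[T\mid\mathbf x]-\mathbb E_0[T\mid\mathbf x]}K-1.$$
This function does not depend on $t$. If $\mathbf x=0$, no target is displayed, so $g(0)=-1$.

Double robustness makes $T$ unbiased under every $P_t$. Therefore
$$\sum_{\mathbf x}g(\mathbf x)\prod_ip_t(x_i)=0\qquad\text{for all }t\in[0,1/3].$$
This is a polynomial identity, so the coefficient of $t^N$ vanishes. With $q=(1,-\frac32,\frac12)$, we obtain $\sum_{\mathbf x\ne0}g(\mathbf x)\prod_iq(x_i)=1$.

Let $\chi=\sum_{x\ne0}q(x)^2/p_\delta(x)$. Since $\delta\le1/12$, we have $\chi\le13/2$. Cauchy–Schwarz under $P_\delta$ gives
$$1\le\mathbb E[g^2]\,\big((\delta^{-1}+\chi)^N-\delta^{-N}\big)\le\mathbb E[g^2]\cdot12N\delta^{1-N}.$$
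The last step uses $(1+\chi\delta)^N-1\le(\mathrm e-1)N\chi\delta$, which holds because $N\chi\delta\le1$.

By Jensen's inequality and $a^2+a'^2\ge(a-a')^2/2$, the MSEs at the two relevance vectors sum to at least $K^2\mathbb E[g^2]/2$. One of them is therefore at least
$$\frac{K^2\delta^{N-1}}{48N}=\frac{K^{1+1/N}}{48N}\ge\frac{K^{1/N}}{216N}\,\mathcal M_N.\qquad∎$$

## F Lower Bound for Item-Wise Estimators

*Proof of Theorem 4.* Let $K=3\kappa$, $\alpha_k=1$ and $\beta_k=0$. There are two pools, each with $M=N^2K^2$ items. For each ranking, a fair coin selects a pool. The ranking displays $2\kappa$ uniformly drawn distinct items from that pool and $\kappa$ from the other, in uniformly random order. Since $\pi=\pi_0$, the target $\mathcal R$ is $K/2$ times the sum of the two pool means.

From one ranking, estimate each pool mean by the average click on that pool. Given the coin, these two averages are independent. By Lemma E.1, the resulting estimate of $\mathcal R$ is conditionally unbiased, with variance at most
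$$\frac{K^2}4\Big(\frac1{8\kappa}+\frac1{4\kappa}\Big)=\frac{9K}{32}.$$
Averaging over $n$ rankings proves the bound on $\mathcal M_n$.

Now let $T$ be item-wise. Average $T$ over any internal randomness, and over all permutations of the rankings, of the positions, and of the items within each pool. The problem is invariant under these permutations. By convexity, the result is an item-wise estimator with no larger worst-case MSE.

On the event $E$ that no item is displayed twice, this estimator equals
$$T'=a_0+\sum_{\text{displays}}(a_j+a_j'c),$$
where $j\in\{1,2\}$ is the pool of the displayed item, $c$ is its click, and the coefficients are constants.

Give pool 1 relevance $r\in\{0,1\}$ and pool 2 relevance 0. Then $T'$ depends only on the coins. A union bound gives $P(E^c\mid\text{coins})\le N^2K^2/(2M)=1/2$. Hence $\mathrm{MSE}(T)\ge\frac12\mathrm{MSE}(T')$.

The bias and variance of $T'$ are
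$$a_0+\frac{3\kappa}2\big(N(a_1+a_1'r+a_2)-r\big)\qquad\text{and}\qquad\frac{N\kappa^2}4(a_1+a_1'r-a_2)^2.$$
Put $t=Na_1'$. Using $a^2+a'^2\ge(a-a')^2/2$, the MSE of $T'$ averaged over $r\in\{0,1\}$ is at least
$$\frac{\kappa^2}{16}\Big(9(t-1)^2+\frac{t^2}N\Big)\ge\frac{\kappa^2}{16(N+1/9)}\ge\frac{K^2}{160N}.\qquad∎$$

## G Computing the Weights

Fix $\varepsilon>0$, and put
$$G=5m\|S\omega\|^2,\qquad L=\big\lceil(30m^2(n+1)/\varepsilon)^2\big\rceil,\qquad\eta=\frac m{G\sqrt L}.$$
Start from $C_1=I$. For $t=1,\dots,L$:

1. Set $\Sigma_t=S(4C_t+I)S$ and simulate a fresh $Y_t\sim\hat\pi_0^n$.
2. Compute $u$ from (5) at $(\Sigma_t,Y_t)$, and set $g_t=Su$.
3. Let $C_{t+1}$ be a correlation matrix within Frobenius distance $m/(4L)$ of the projection of $C_t+\eta g_tg_t^\top$ onto the set of correlation matrices.

Output $\Sigma_t$ for a uniformly random $t$. Step 3 is a bounded semidefinite program solved to inverse-polynomial accuracy. The procedure therefore takes a number of samples and arithmetic operations polynomial in $m$, $n$ and $1/\varepsilon$.

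**Theorem G.1.** *With this random $\Sigma$, Theorem 1(a) and (c) remain valid. The bounds of Theorem 1(b) and Theorem 2 hold with an additional factor $1+\varepsilon$. Expectations here include the randomness of the procedure.*

*Proof.* Our upper bounds use only that $\Sigma\in\mathcal S$ is independent of the log and satisfies (9). It thus suffices to prove (9) with $(1+\varepsilon)\Phi_n$ on the right.

Fix $\Sigma'=S(4C'+I)S\in\mathcal S$. By Lemma A.1, $\|g_t\|^2\le u^\top\Sigma_tu\le f\le G$. Projection is non-expansive, and the set of correlation matrices has Frobenius diameter at most $2m$. Therefore
$$\|C_{t+1}-C'\|_F^2\le\|C_t-C'\|_F^2-2\eta\,g_t^\top(C'-C_t)g_t+\eta^2G^2+\frac{m^2}L.$$
Summing over $t$ and using $\|I-C'\|_F\le m$ gives
$$\sum_tg_t^\top(C'-C_t)g_t\le\frac{3m^2}{2\eta}=\frac32mG\sqrt L.$$

At $(\Sigma_t,Y_t)$, Lemma A.1 gives
$$u^\top\Sigma'u+h^\top Jh=f(\Sigma_t,Y_t)+4g_t^\top(C'-C_t)g_t.$$
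Since $Y_t$ is independent of $\Sigma_t$, we have $\mathbb E[f(\Sigma_t,Y_t)]\le\Phi_n$. For the same reason, averaging the expectation of this identity over $t$ gives the left side of (9). That side is therefore at most
$$\Phi_n+\frac{30m^2\|S\omega\|^2}{\sqrt L}\le\Phi_n+\frac{\varepsilon\|S\omega\|^2}{n+1}\le(1+\varepsilon)\Phi_n,$$
where the last step uses (8) and $s_d^2J_d\le n$. ∎
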